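\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defeq}{\coloneqq}

\begin{document}

\title{A Note on Amplitude Modulation\\with Bounded Order-Preserving Skews}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
On--off keying over a line that skews every pulse by half a slot has asymptotic
zero-error capacity $\log_2 \frac{1+\sqrt5}{2}$. We ask what other amplitudes achieve
when pulses are delayed by up to $K$ slots, keep their order, and add up when they meet.
For every PAM or rectangular QAM constellation satisfying a separation condition, which
holds after a generic DC offset, we find the zero-error capacity exactly and construct
optimal codes. With $q$ levels it tends to $\frac{1}{K+1}\log_2((K+1)(q-1)+1)$ for long
groups of pulses. For two-point constellations, separation is also necessary for this
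limit to be reached.
\end{abstract}

\section{Introduction}

Let $C_{1,w}$ be the zero-error capacity of the $(1,w)$-channel of Engelberg and Keren
\cite{ek}, in which pulses of amplitude $0$ or $1$ are sent in groups of $w$, and each is
moved by half a slot to the left or to the right. Kova\v{c}evi\'c \cite{kov} computed
$C_{1,w}$ for all $w$ and deduced that
\begin{equation}
  \lim_{w\to\infty} C_{1,w} = \log_2 \tfrac{1+\sqrt5}{2} .
\end{equation}
His proof treats the pulses as identical particles, which is possible because one
amplitude is zero. The received waveform, however, is a sum, and it makes sense for any
amplitudes. We ask how the capacity depends on them, for skews of any bounded size. We
determine it for equally spaced amplitudes outside a finite set of offsets, and show that
at offset zero, the case of on--off keying, it is strictly smaller.

The model, which we call the $(K,w)$-channel, is the following. Fix $K\ge1$, put
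$L\defeq K+1$, and let $w\ge L$. A \emph{constellation} is a finite set
$A\subset\mathbb R^d$ with $|A|\ge2$. When the group $a=(a_1,\dots,a_w)\in A^w$ is sent,
its $k$'th pulse arrives in a slot $t_k\in\mathbb Z$. The slots are unknown to both parties
and are arbitrary subject to
\begin{equation}
\label{eq:slots}
  k\le t_k\le k+K, \qquad L\le t_1\le t_2\le\dots\le t_w\le w .
\end{equation}
The receiver observes the total amplitude in each slot,
\begin{equation}
  R_t=\sum_{k:\,t_k=t} a_k , \qquad 1\le t\le w .
\end{equation}
Thus pulses may merge but may not overtake, and groups do not interfere. For $K=1$ the
order is preserved automatically, and $A=\{0,1\}$ gives the channel of \cite{ek,kov}.

Two words of $A^w$ are \emph{confusable} if, with suitable slots for each, they give the
same output. A \emph{zero-error code} on $M$ groups is a subset of $(A^w)^M$ any two
members of which are non-confusable in at least one group \cite{shannon}. We write
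$C_{K,w}(A)$ for the supremum of $\frac1{Mw}\log_2|\mathcal C|$ over all $M$ and all such
codes $\mathcal C$, and put
\[
  C_K(A)\defeq\limsup_{w\to\infty}C_{K,w}(A).
\]

Let $jA$ be the set of sums of $j$ not necessarily distinct elements of $A$, with
$0A=\{0\}$. We call $A$ \emph{$K$-separated} if
\begin{equation}
\label{eq:sep}
  iA\cap jA=\emptyset \quad\text{for } 0\le i<j\le L,\ \ j-i\le K .
\end{equation}
This condition lets the receiver count the pulses in each slot. The translate $A+\gamma$
violates it only if $(j-i)\gamma\in iA-jA$ for one of these pairs $i,j$. Hence all but
finitely many translates of any constellation are $K$-separated. We call $A$ a \emph{box}
if
\[
  A=\Big\{\alpha+\sum_{i=1}^{e} c_iv_i \;:\; c_i\in\{0,1,\dots,q_i-1\}\Big\}
\]
with $v_1,\dots,v_e$ linearly independent. Boxes include PAM and rectangular QAM with any
offset, as well as all two-point constellations.

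The closest exact results concern channels that act differently on nonbinary inputs. In
\cite{kp} an amplitude is a number of particles, which are delayed separately. In
\cite{kst} the particles have several types and keep their order, but do not merge. Here
a pulse never splits, and merging hides the individual amplitudes. For $K=1$ and a
$1$-separated pair of amplitudes, our codes are the binary codes that detect disjoint
adjacent transpositions. Bounds for that detection problem are given in \cite{bz}, and
its analogue for permutations is solved in \cite{bhms}. Upper bounds obtained by cutting
words into fixed blocks, like \eqref{eq:main} below, are familiar from the limited
permutation channel \cite{lsy}. Our main contribution is a code that meets this bound for
every $K$ and every number of levels. The proofs use no outside results.

\section{The results}

\begin{theorem}
\label{thm:main}
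Let $w=nL+r$ with $n\ge1$ and $0\le r<L$. Every constellation $A$ satisfies
\begin{equation}
\label{eq:main}
  C_{K,w}(A)\le\frac1w\log_2\big(|rA|\cdot|LA|^n\big).
\end{equation}
If $A$ is a $K$-separated box, then equality holds and is attained by a code on a single
group. In that case $C_K(A)=\frac1L\log_2|LA|$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Confusability.}
A \emph{cutting} is a sequence $0=k_0<k_1<\dots<k_s=w$ with $k_j-k_{j-1}\le L$ for all $j$.
Two words \emph{agree} on it if they have equal sums over each segment $(k_{j-1},k_j]$,
or equivalently, equal partial sums at each $k_j$.

Words that agree on a cutting are confusable. Indeed, sending the whole $j$'th segment to
the slot $\max\{k_j,L\}$ is allowed by \eqref{eq:slots} and gives the same output for
both. On the cutting with segment lengths $r,L,\dots,L$ (the first omitted if $r=0$),
there are $|rA|\cdot|LA|^n$ sequences of segment sums. A zero-error code on $M$ groups
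therefore has at most $(|rA|\cdot|LA|^n)^M$ words, which proves \eqref{eq:main}.

Conversely, let $A$ be $K$-separated and let $a,a'$ produce the same output $R$. We show
that they agree on a cutting. For $0\le t\le w$, let $\mu_t$ and $\mu'_t$ count the pulses
of $a$ and $a'$ that arrive in slots $\le t$. By \eqref{eq:slots}, both lie in $[t-K,t]$.
We have $\mu_0=\mu'_0=0$. If $\mu_{t-1}=\mu'_{t-1}$, then $i=\mu_t-\mu_{t-1}$ and
$j=\mu'_t-\mu_{t-1}$ satisfy
\[
  0\le i,j\le L,\qquad |i-j|\le K,\qquad R_t\in iA\cap jA ,
\]
so $i=j$ by \eqref{eq:sep}. Thus $\mu_t=\mu'_t$ for all $t$. Since order is preserved, the
first $\mu_t$ symbols of either word sum to $R_1+\dots+R_t$. The distinct values of
$\mu_t$ form the required cutting.

To attain \eqref{eq:main} we must therefore choose one word for each sequence of sums on
one fixed cutting, so that no two chosen words agree on \emph{any} cutting.

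\emph{Step 2: A binary code.}
Fix integers $\ell\ge2$ and $0\le\rho<\ell$. For $u\in\{0,1\}^\ell$, let $S(u)$ be the set
of words obtained by complementing $u$ and then overwriting a prefix, possibly empty,
with all zeros or with all ones. Lengthening the prefix by one changes at most one bit.
So $S(u)$ is a chain from $0^\ell$ to $1^\ell$ in the coordinatewise order, with exactly
one word of each weight $0,\dots,\ell$. For example, $S(001)=\{000,010,110,111\}$.

Every $x\in S(u)$ has the following property:
\begin{equation}
\label{eq:tail}
\begin{aligned}
  x_z=1 &\ \Longrightarrow\ x_j\ge 1-u_j \ \text{ for all } j\ge z,\\
  x_z=0 &\ \Longrightarrow\ x_j\le 1-u_j \ \text{ for all } j\ge z.
\end{aligned}
\end{equation}
Indeed, if $x_z=1$, then either the prefix was overwritten with ones, or it ends before
position $z$. The other case is symmetric.

Let $\mathcal B$ consist of all concatenations $x=x^{(0)}x^{(1)}\cdots x^{(n)}$ of $n+1$
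\emph{rows} of length $\ell$ such that
\[
\begin{aligned}
  x^{(0)}&\in\{0^{\ell-h}1^h: 0\le h\le\rho\},\\
  x^{(m)}&\in S(x^{(m-1)}) \quad\text{for } 1\le m\le n .
\end{aligned}
\]
Then $|\mathcal B|=(\rho+1)(\ell+1)^n$.

\emph{Step 3: The main claim.}
Let $x,y\in\mathcal B$ be distinct, and let $D(k)$ be the weight of the first $k$ bits of
$x$ minus the weight of the first $k$ bits of $y$. We claim:
\begin{quote}
\emph{If every $\ell$ consecutive integers in $[1,(n+1)\ell]$ include a zero of $D$, then
$x$ and $y$ have different weights.}
\end{quote}
Suppose that $x$ and $y$ first differ in row $m_0$, at position $i$, and name them so
that $x$ has a one there. For $m_0\le m\le n$ put
\[
\begin{aligned}
  \delta_m(j)&\defeq(-1)^{m-m_0}\big(x^{(m)}_j-y^{(m)}_j\big), && 1\le j\le\ell,\\
  D_m(j)&\defeq(-1)^{m-m_0}D(m\ell+j), && 0\le j\le\ell .
\end{aligned}
\]
Thus $D_m(j)-D_m(j-1)=\delta_m(j)\in\{-1,0,1\}$ and $D_{m+1}(0)=-D_m(\ell)$. We show by
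induction on $m$, with the same $i$ throughout, that
\begin{align}
  \delta_m(j)&\ge0 \qquad\text{for } i\le j\le\ell, \label{eq:a}\\
  D_m(i)-D_m(j)&>0 \qquad\text{for } 0\le j<i, \label{eq:b}\\
  D_m(i)&>0 . \label{eq:c}
\end{align}
For $m=m_0$ the two rows belong to one chain, namely the set of initial rows or the set
$S(x^{(m_0-1)})$. This gives \eqref{eq:a}. Also $D_{m_0}(j)=0$ for $j<i$ and
$D_{m_0}(i)=1$, which gives \eqref{eq:b} and \eqref{eq:c}.

Assume \eqref{eq:a}--\eqref{eq:c} for some $m<n$. By \eqref{eq:a} and \eqref{eq:c},
$D_m$ is positive on $[i,\ell]$, and in particular $D_{m+1}(0)<0$. One of the $\ell$
integers $m\ell+i,\dots,(m+1)\ell+i-1$ is a zero of $D$. So the first zero $z$ of
$D_{m+1}$ exists and satisfies $1\le z<i$. As $D_{m+1}$ moves in steps of size at most
one, it is negative on $[0,z-1]$, and $\delta_{m+1}(z)=1$.

Suppose that $m+1-m_0$ is even. Then $x^{(m+1)}_z=1$ and $y^{(m+1)}_z=0$, so
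\eqref{eq:tail} gives $x^{(m+1)}_j\ge1-x^{(m)}_j$ and $y^{(m+1)}_j\le1-y^{(m)}_j$ for
$j\ge z$. Subtracting, we get
\begin{equation}
\label{eq:mono}
  \delta_{m+1}(j)\ge\delta_m(j)\qquad\text{for } z\le j\le\ell .
\end{equation}
If $m+1-m_0$ is odd, the same argument with $x$ and $y$ exchanged again gives
\eqref{eq:mono}. Since $z<i$, this proves \eqref{eq:a} for $m+1$. For $z\le j<i$, summing
\eqref{eq:mono} over $(j,i]$ yields
\[
  D_{m+1}(i)-D_{m+1}(j)\ge D_m(i)-D_m(j)>0 .
\]
The case $j=z$ is \eqref{eq:c} for $m+1$. For $j<z$ we then have
$D_{m+1}(j)<0<D_{m+1}(i)$, so \eqref{eq:b} holds for $m+1$ as well.

Finally, \eqref{eq:a} and \eqref{eq:c} for $m=n$ give $D_n(\ell)>0$, which proves the claim.

\emph{Step 4: From bits to amplitudes.}
First let $A=\{\alpha+cv: c=0,\dots,N\}$ be $K$-separated, where $v\ne0$. Take $\ell=LN$
and $\rho=rN$. From $x\in\mathcal B$ delete the first $\ell-\rho$ bits, which are zeros,
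and divide the remaining $wN$ bits into $w$ consecutive strings of length $N$. If the
$k$'th string has weight $c_k$, send $a_k=\alpha+c_kv$.

Suppose that the words obtained from distinct $x,y\in\mathcal B$ agree on a cutting
$(k_j)$. Then $D$ vanishes on $[0,\ell-\rho]$ and at all points $\ell-\rho+Nk_j$.
Successive points of this form are at most $\ell$ apart, and the last is $(n+1)\ell$. This
contradicts Step 3. Hence no two of these words agree on a cutting. In particular they
are distinct, and by Step 1 they form a zero-error code, of size
$(rN+1)(LN+1)^n=|rA|\cdot|LA|^n$.

For a general $K$-separated box, choose the sequence of coefficients of each $v_i$
independently by this construction, with $N=q_i-1$. If two of the resulting words agree
on a cutting, then by linear independence so do their coefficient sequences for each $i$.
All choices were therefore the same. The code has
$\prod_i (r(q_i-1)+1)(L(q_i-1)+1)^n=|rA|\cdot|LA|^n$ words, as required.
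\end{IEEEproof}

The rule of Step 2 comes from a soliton automaton, the box--ball system with a carrier of
Takahashi and Matsukidaira \cite{tm}. Let $x\in S(u)$ have weight $h$, and let $b$ and $b'$
count the ones in the last $j$ positions of $u$ and $x$, respectively. Then
\[
  b'=b+\min\{h,\,j-b\}-\min\{b,\,\ell-h\},
\]
which is their rule for a carrier of capacity $j$ passing a box of capacity $\ell$ that
holds $h$ balls. A codeword thus records the loads of the carriers of all capacities
$1,\dots,\ell$ at once.

The same proof gives a decoder. As in Step 1, the receiver recovers a cutting and the
partial sums on it. It then builds $x$ row by row, keeping the prefixes consistent with
these sums. By Step 3, applied to prefixes, the survivors have distinct weights. Each
weight exceeds the last known partial sum by one of $0,\dots,\ell-1$, so at most $\ell$
prefixes survive each row. For fixed $K$ and $A$, encoding and decoding take $O(w)$
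operations.

We next show that separation cannot be dropped.

\begin{theorem}
\label{thm:loss}
Let $\alpha\ne\beta$ be vertices of the convex hull of a constellation $A$, and put
$Q\defeq|LA|$. If $\{\alpha,\beta\}$ is not $K$-separated, then
\[
  C_K(A)\le\frac1L\log_2Q+\frac1{8L}\log_2\Big(1-\frac1{2Q^3}\Big)<\frac1L\log_2Q .
\]
\end{theorem}

\begin{IEEEproof}
A failure of \eqref{eq:sep} for $\{\alpha,\beta\}$ gives a vanishing integer combination
of $\alpha$ and $\beta$. Its coefficients have absolute value at most $L$, and their sum
has absolute value between $1$ and $K$. According to their signs, and after exchanging
$\alpha$ and $\beta$ if necessary, one of the following holds for some integers $g,h$:
\begin{enumerate}
\item[(i)] $g\alpha+h\beta=0$, with $g\ge1$, $h\ge0$ and $g+h\le K$;
\item[(ii)] $g\alpha=h\beta$, with $1\le g<h\le L$.
\end{enumerate}
In both cases $1\le g\le K$. With exponents denoting repetition, put
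\[
  U\defeq\beta^L\alpha^L,\qquad V\defeq\alpha^g\beta^L\alpha^{L-g}.
\]
We first send $U$ and $V$ into the slots $1,\dots,2L$ so that their outputs coincide,
preserving order and using delays between $0$ and $K$. The last $L-g$ pulses of each word
are not delayed.

In case (i), delay the first $L-h$ pulses of $U$ by $g+h$, and send the next $g+h$
pulses, which sum to zero, to slot $L+g$. Send the first $g+h$ pulses of $V$, which also
sum to zero, to slot $g+h$, and do not delay the others.

In case (ii), split the first $L+g$ pulses of $U$ as $(\beta^h)(\beta^{L-h})(\alpha^g)$ and
those of $V$ as $(\alpha^g)(\beta^{L-h})(\beta^h)$. In both words, send the first part to
slot $h$, the pulses of the second part one each to the slots $h+1,\dots,L$, and the third
part to slot $L+g$.

Now let $\mathcal C$ be a zero-error code on $M$ groups, and let $n=\lfloor w/L\rfloor$.
Cut each group into blocks $B_1,\dots,B_n$ of length $L$, followed by a shorter block if
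needed. Call $B_{4i-2}\cup B_{4i-1}$, $1\le i\le\lfloor n/4\rfloor$, a \emph{window}. There
are $\nu=M\lfloor n/4\rfloor$ windows in all. For $a\in\mathcal C$ let $f(a)$ be the number
of windows in which $a$ reads $V$. We bound $\sum 2^{f(a)}$ and $\sum 2^{-f(a)}$. Both
bounds use that $\alpha$ is a vertex, so that $L$ symbols with sum $L\alpha$ all equal
$\alpha$, and likewise for $\beta$.

Let $\Sigma(a)$ be the set of sequences of block sums of the words obtained from $a$ by
changing $V$ to $U$ in any subset of these $f(a)$ windows. The block sums of $U$ and $V$
differ, so $|\Sigma(a)|=2^{f(a)}$. Suppose that $\Sigma(a)$ and $\Sigma(a')$ share a
sequence. In a window where this sequence is $(L\beta,L\alpha)$, each of $a,a'$ reads $U$
or $V$. Everywhere else neither word was changed, so their block sums are equal. Use the
slots found above in the windows where one word reads $U$ and the other $V$, and send
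every other block to its last slot. This satisfies \eqref{eq:slots} and gives equal
outputs in all groups, so $a=a'$. The sets $\Sigma(a)$ are therefore disjoint. Since
$|jA|\le Q$ for $j\le L$,
\begin{equation}
\label{eq:plus}
  \sum_{a\in\mathcal C}2^{f(a)}\le Q^{M(n+2)} .
\end{equation}

Next cut each group at $g,g+L,g+2L,\dots$, obtaining at most $n+2$ segments. Distinct
codewords have distinct sequences of segment sums. Each window meets three segments, all
of length $L$, and no segment meets two windows. If these three segments have sums
$(L\alpha,L\beta,L\alpha)$, the window reads $V$. Give this triple of sums weight
$\frac12$, and each of the other $Q^3-1$ triples weight $1$. Then $2^{-f(a)}$ is at most
the product of the weights of the triples of $a$. Summing over all sequences of segment
sums,
\begin{equation}
\label{eq:minus}
  \sum_{a\in\mathcal C}2^{-f(a)}\le Q^{M(n+2)}\Big(1-\frac1{2Q^3}\Big)^{\nu}.
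\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:plus} and \eqref{eq:minus} give
\[
  |\mathcal C|\le Q^{M(n+2)}\Big(1-\frac1{2Q^3}\Big)^{\nu/2}.
\]
Take logarithms, divide by $Mw$, and let $w\to\infty$.
\end{IEEEproof}

\begin{corollary}
\label{cor}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] A two-point constellation $A$ satisfies
$C_K(A)\le\frac{1}{K+1}\log_2(K+2)$, with equality if and only if it is $K$-separated.
\item[(b)] Let $A=\{\theta,\theta+1,\dots,\theta+q-1\}\subset\mathbb R$ with $q\ge2$. Then
\[
  C_K(A)=\frac{\log_2\big((K+1)(q-1)+1\big)}{K+1}
\]
for all but finitely many $\theta$, including every $\theta$ for which none of
$\theta,2\theta,\dots,K\theta$ is an integer. The capacity $C_K(A)$ is strictly smaller for
$\theta=0$ and, when $K\ge2$, for the symmetric choice $\theta=-\frac{q-1}2$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
A two-point constellation is a box with $|LA|=K+2$, and both of its points are vertices.
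So (a) follows from Theorems \ref{thm:main} and \ref{thm:loss}.

In (b) we have $|LA|=L(q-1)+1$. If $iA$ meets $jA$ for some $0\le i<j\le L$, then
$(j-i)\theta$ is an integer of absolute value at most $L(q-1)$. Theorem \ref{thm:main}
therefore applies to the stated values of $\theta$. For $\theta=0$ the two extreme
amplitudes violate \eqref{eq:sep} with $(i,j)=(0,1)$. For the symmetric choice and $K\ge2$
they violate it with $(i,j)=(0,2)$. In both cases Theorem \ref{thm:loss} applies.
\end{IEEEproof}

For comparison, on--off keying with delays up to $K$ has zero-error capacity
$\log_2\lambda$, where $\lambda$ is the positive root of $\lambda^{K+1}=\lambda^K+1$
\cite{kp}. For $K=2$ and $K=3$ this is about $0.551$ and $0.465$ bits per pulse. Adding
$\frac1{K+1}$ to both amplitudes raises these values to about $0.667$ and $0.580$.

Theorem \ref{thm:loss} gives only an upper bound. We have not determined the capacity of
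general constellations that are not separated or are not boxes, and Theorem
\ref{thm:main} makes no claim for channels in which pulses may overtake.

\end{document}
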